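# Restricted Encoders Are Complete for Provably Fair Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A practical certificate for fair representation learning (FRL) is a high-confidence bound on downstream unfairness that is computed from finite data and holds for every distribution. FARE obtains one by restricting the encoder to finitely many cells. It has remained unclear whether richer representations could be certified, perhaps by covering only realistic classifiers. In this work, we prove that the restriction is essentially forced.

Take any method that learns an encoder and a certificate from $n$ records. Suppose only that the certificate covers networks with $\tilde O(n^2)$ wires built from the consumers' classifiers. Then, on every distribution and with high probability, its output is matched by a randomized encoder with $O(n^2)$ cells, which may also pass some inputs through unchanged at full cost in unfairness. Up to an arbitrarily small constant, this one encoder is as accurate on *every* binary task and satisfies the certificate against *all* classifiers.

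If the method tolerates a constant fraction of duplicated records, $n^2$ improves to $n$. The number of cells is optimal up to constants, and the network size up to logarithms. For certificates that cover all classifiers, we also turn the reduction into a learning procedure.

## 1 Introduction

In fair representation learning (Zemel et al., 2013), a data producer encodes each input before handing it to data consumers. The representation should support many tasks, and no classifier built on it should be able to discriminate.

**Practical certificates.** Jovanović et al. (2023) argue that this promise needs a finite-sample guarantee, with no assumptions on the data or on the consumers. Their method, FARE, provides one by mapping inputs to finitely many cells and counting group members in each cell. They observe a loss in accuracy, especially in transfer to new tasks, and ask about the fundamental tradeoffs of such *restricted encoders*.

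**Is the restriction necessary?** There are two natural ways to try to avoid it. A better statistical procedure might certify a continuous encoder that is more useful than any small restricted one. Alternatively, one might certify only against neural networks, which are the adversaries used in adversarial FRL (Madras et al., 2018). The representation could then retain any information that these networks cannot extract.

**This work.** We show that neither approach helps once the networks are large relative to the dataset, and we determine how large. The encoder may be continuous, randomized, and trained on the same data as its certificate.

A distribution-free certificate must allow for the possibility that the data came from a small finite population. If a representation identifies its owner within that population, a network can memorize the owner's group. Identifying representations must therefore be paid for in the certificate. We show that the remaining representations, as far as consumers can use them, can be simulated with few cells. The main difficulty is to ensure that the simulation does not expose sensitive information that was previously hidden from the networks.

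**Main contributions.**

- A completeness theorem: every certified encoder is matched, on all tasks at once, by a restricted encoder that is fair against all classifiers. It covers demographic parity, equal opportunity, equalized odds and multiple groups (Sections 4 and 5).
- A procedure that converts any method with model-free certificates into one that outputs a restricted encoder and certifies it by counting (Section 6).
- Matching lower bounds on the number of cells and on the size of the networks (Section 7).

## 2 Related Work

**Certificates for FRL.** FARE shows that finitely many cells suffice for certification. Other guarantees rely on density estimates (Balunović et al., 2022) or on an optimal adversary (Luo et al., 2025). The closest converse is due to Gitiaux and Rangwala (2021). They relate empirical certificates for a fixed encoder to $\chi^2$ mutual information, and prove necessity for deterministic encoders. Lechner et al. (2021) give impossibility results concerning changes of task or distribution. Hu et al. (2026) study how many cells a given task family requires. These results do not replace a certified encoder by a simpler one of equal utility.

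**Distribution-free inference.** Resampling from a finite population is a known lower-bound technique (Barber, 2020). Gollakota et al. (2023) and Bun et al. (2026) use it to relate testing with $n$ samples to Rademacher complexity at $n^2$ samples. Lemma 5.1 adapts it to learned encoders and duplicated records. Hore and Barber (2026) rule out nontrivial upper confidence bounds on total variation for continuous data, and give plug-in bounds after smoothing. Our counting certificate uses the same argument as those bounds. The test in Section 7 is a variant of that of Paninski (2008).

**Regularity and simulation.** Our decomposition follows the boosting approach to dense model theorems (Reingold et al., 2008; Trevisan et al., 2009), with the noise-contrastive loss of Gutmann and Hyvärinen (2010) as the potential. Tests built from the current model appear in outcome indistinguishability (Dwork et al., 2021) and decision calibration (Zhao et al., 2021). Marcussen et al. (2025) and Dwork and Tankala (2025) convert computational closeness of two distributions into statistical closeness of proxies. We need to do this for an entire encoder, while preserving all tasks and obtaining the optimal number of cells. The last step uses a random codebook, as in channel synthesis (Cuff, 2013).

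## 3 Background

**Data and encoders.** A *record* contains an input $x\in\mathcal X$, a group $s\in\{1,\dots,S\}$ with $S\ge2$, and possibly other fields such as labels. Records follow a distribution $\mu$ that gives each group positive probability. Let $P_s$ be the law of $x$ in group $s$.

An *encoder* is a Markov kernel $K$ that maps $x$ to a representation $z\sim K_x$ in $\mathcal Z$. It sees the group only if the group is part of $x$. We write $\mathbb E_s$ for expectation over $X\sim P_s$ and $Z\sim K_X$, and define $\mathbb E_\mu$ similarly. Spaces are standard Borel, and we assume that methods and suprema over classifier classes are measurable.

**Fairness metrics.** Classifiers take values in $\{\pm1\}$, and $\operatorname{sgn}0=1$. A metric is given by a nonempty set $A$ of vectors $\alpha\in\mathbb R^S$ with $\|\alpha\|_1\le1$:
$$\Delta(c)=\sup_{\alpha\in A}\sum_s\alpha_s\,\mathbb E_s[c(Z)].$$
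Demographic parity (DP) distance is $A=\{\pm(\frac12,-\frac12)\}$. With more groups, take these vectors for every pair. Equal opportunity and equalized odds arise by letting groups be pairs of an attribute and a label.

**Tasks.** Let $\Psi$ be the set of measurable functions $\mathcal X\to[-1,1]$. A label $y\in\{\pm1\}$ defines a task $\psi(x)=\mathbb E[y\mid x]$ in $\Psi$. Consumers who use a class $\mathcal G$ achieve the advantage
$$\mathrm{Adv}_{\mathcal G}(K,\psi)=\sup_{g\in\mathcal G}\mathbb E_\mu[\psi(X)g(Z)].$$
An advantage of $a$ corresponds to accuracy $(1+a)/2$.

**Networks.** Let $\mathcal G[W]$ contain the feed-forward networks with at most $W$ wires whose inputs are members of $\mathcal G$ and whose gates are signs of affine functions. If $\mathcal G$ consists of halfspaces, these are ordinary threshold networks on the representation.

## 4 From Practical Certificates to Restricted Encoders

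We now define the methods we consider and state our results.

**Definition 4.1 (Certified method).** A *method* is a possibly randomized map from $n$ records to a pair $(K,T)$. It is *valid against* a class $\mathcal C$ if, for every $\mu$ and $n$ independent records from $\mu$,
$$\Pr\Big[\sup_{c\in\mathcal C}\Delta(c)\le T\Big]\ge1-\epsilon.$$

The practical certificates of Jovanović et al. (2023) are *model-free*, that is, valid against all classifiers.

**Definition 4.2 (Restricted encoder).** A *restricted encoder with $k$ cells* is a tuple of functions $F_1,\dots,F_k\ge0$ with $\lambda:=1-\sum_iF_i\ge0$. It sends $x$ to cell $i$ with probability $F_i(x)$, and passes $x$ through unchanged with probability $\lambda(x)$. We set
$$\mathrm{Adv}(F,\psi)=\sum_i\big|\mathbb E_\mu[\psi F_i]\big|+\mathbb E_\mu[|\psi|\lambda],$$
$$U(F)=\sup_{\alpha\in A}\Big(\sum_i\Big|\sum_s\alpha_s\mathbb E_sF_i\Big|+\sum_s|\alpha_s|\,\mathbb E_s\lambda\Big).\tag{1}$$
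We say that $F$ *$\gamma$-matches* $(K,T)$ over $\mathcal G$ if
$$U(F)\le T+\gamma\qquad\text{and}\qquad\mathrm{Adv}(F,\psi)\ge\mathrm{Adv}_{\mathcal G}(K,\psi)-\gamma\quad\text{for all }\psi\in\Psi.$$

Here $\mathrm{Adv}(F,\psi)$ is the advantage of the best classifier on the output of $F$. The quantity $U(F)$ bounds the unfairness of every classifier on that output, treating each passed input as if it revealed its group. For DP and $\lambda=0$, it is exactly the quantity that FARE certifies.

**Main results.** An *$r$-duplication rule* is a randomized rule that overwrites at most $r$ records with copies of other records from the same group. For $r=0$ it leaves the data untouched. Throughout, $n\ge2$, $r\in\{0,\dots,n-1\}$, and
$$\nu=\frac{n^2}{r+1}.$$

**Theorem 4.3 (Completeness).** *For every $\gamma\in(0,1)$ there are*
$$k\le\nu\cdot\mathrm{poly}(S/\gamma),\qquad W\le\nu\log^2n\cdot\mathrm{poly}(S/\gamma),$$
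*and an $r$-duplication rule, all depending only on $n,r,S,\gamma$, with the following property. Take any metric, any class $\mathcal G$, any method valid against $\mathcal G[W]$, and any $\mu$. Apply the rule to $n$ independent records and run the method. With probability at least $1-\epsilon-\gamma$, its output is $\gamma$-matched over $\mathcal G$ by a restricted encoder with $k$ cells.*

With $r=0$, the theorem gives $O(n^2)$ cells for every valid method. Now suppose a method meets its accuracy and certificate targets, with probability above $\epsilon+\gamma$, even when a fixed fraction of its records are duplicates. Then $O(n)$ cells meet the same targets up to $\gamma$, and validity against $\tilde O(n)$ wires already implies this.

**Theorem 4.4 (Conversion).** *Every model-free method can be converted into a model-free procedure that uses $\nu\log(e/\epsilon)\,\mathrm{poly}(S/\gamma)$ additional records per group. The procedure runs the method as in Theorem 4.3 to get $(K,T)$. It returns a restricted encoder $F$ with $k$ cells and a certificate $T'$ computed from cell frequencies. On every $\mu$, with probability at least $1-\epsilon-\gamma$, we have $T'\le T+\gamma$ and $F$ $\gamma$-matches $(K,T)$ over all classifiers.*

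**Theorem 4.5 (Tightness).** *Consider DP and fix $\epsilon\in(0,1)$. In each case below there is $c_0>0$ such that the following holds for all large $n$ and all $r\le c_0n$. There are a method and a distribution for which the stated output occurs with probability at least $0.9$ under every $r$-duplication rule.*

*(a) Fix $\tau\in(0,\frac14]$. The method is model-free. It outputs $(K,\tau)$, which no restricted encoder with fewer than $c_0\nu$ cells $\frac18$-matches over all classifiers.*

*(b) Fix an integer $B\ge2$ and a sufficiently small $\gamma=\gamma(B)>0$. The class $\mathcal G$ consists of the coordinates of a Boolean cube, and the method is valid against $\mathcal G[c_0\nu/\log n]$. It outputs $(K,\gamma)$, which no restricted encoder with at most $n^B$ cells $\gamma$-matches over $\mathcal G$.*

**Why randomization and pass-through are needed.** FARE uses neither feature, but Theorem 4.3 would be false without either one. Consider DP with equally likely groups.

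First, releasing $x$ with probability $\tau$, and a blank symbol otherwise, has the valid certificate $\tau$. It gives advantage at least $\tau$ on every $\pm1$-valued task. On atomless data, Lyapunov's convexity theorem gives such a task orthogonal to any given $F_1,\dots,F_k$. An encoder with $\lambda=0$ has advantage zero on it.

Second, let one group be uniform on $\{1,2\}$ and the other concentrated on $3$. Keeping $1$ and $2$, and mapping $3$ to one of them at random, is exactly fair and can be certified by counting. It has advantage $\frac12$ on $\psi=(1,-1,0)$. A deterministic $F$ either puts $1$ and $2$ in one cell, giving advantage zero, or has $U(F)\ge\frac12$.

Pass-through is minor when the certificate is small. In this setting (1) gives $\mathbb E_\mu\lambda\le U(F)$, so replacing it by one extra cell costs at most $(T+\gamma)/2$ in accuracy.

**Consequence for transfer.** Stay in the same setting, and let $y=(y_1,\dots,y_d)$ be $\pm1$-valued tasks. If $v_i\in\{\pm1\}^d$ lists the best predictions in cell $i$, then
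$$\frac1d\sum_l\mathrm{Adv}(F,y_l)\le U(F)+\mathbb E_\mu\max_i\Big(\frac{\langle y(X),v_i\rangle}{d}\Big)_+.\tag{2}$$
For independent unbiased tasks, the last term is at most $\sqrt{2\ln(k+1)/d}$. So, on the event in Theorem 4.3, at most $2\ln(k+1)/a^2$ such tasks can have advantage $T+2\gamma+a$. This is logarithmic in $n$, whatever the architecture of the encoder.

## 5 Deriving a Restricted Encoder from a Certificate

We prove four lemmas and then combine them into Theorem 4.3. Standard inequalities are stated in Appendix A. Set
$$\delta=\frac{\gamma}{8S^2},\quad N=\Big\lceil\frac{\nu}{\delta^3}\Big\rceil,\quad M=\Big\lceil\frac{N}{\delta^2}\Big\rceil,\quad m=\Big\lceil\frac{M}{\delta^2}\Big\rceil,\quad k=\Big\lceil\frac{M}{\delta^4}\Big\rceil,$$
$$t=\Big\lceil\frac{4(1+\ln(1+M))}{\delta^2}\Big\rceil,\qquad W=(t+1)^2m+SN(t+1)+1.$$

**Finite populations.** A *population* consists of $N$ independent records from each group. For a class $\mathcal C$, let $V(K)$ be $\sup_{c\in\mathcal C}\Delta(c)$ with each $P_s$ replaced by the empirical law of its $N$ members. Let $J(K)$ be the mean of $V(K)$ over a fresh population, with $K$ held fixed.

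**Lemma 5.1 (Bounding unfairness on a population).** *There is an $r$-duplication rule such that any method valid against $\mathcal C$, when run after the rule, satisfies $J(K)\le T+3\delta$ with probability at least $1-\epsilon-(S+1)\delta$.*

*Proof.* Draw a population. Let $\hat\mu$ pick a group with its probability under $\mu$, and then a uniform member of that group. Run the method on a dataset $\tilde D$ of $n$ independent draws from $\hat\mu$. Validity for $\hat\mu$ gives $V(K)\le T$ with probability at least $1-\epsilon$.

Condition on the drawn indices, their records, and the randomness of the method. This fixes $K$ and leaves the other members independent, with their original laws. Replacing one member changes $V(K)$ by at most $2/N$. The conditional mean of $V(K)$ is therefore at least $J(K)-2n/N\ge J(K)-2\delta$, where we used $\nu\ge n$. Its conditional variance is at most $S/N\le S\delta^3$. By Chebyshev's inequality, $V(K)\ge J(K)-3\delta$ except with probability $S\delta$.

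It remains to produce $\tilde D$ from $n$ independent records from $\mu$. Scan them in order, and let $u$ be the number of records kept so far from the current record's group. With probability $u/N$, overwrite the current record with a uniform choice among those $u$. Otherwise keep it. The result has exactly the law of $\tilde D$.

The expected number of overwrites is at most $n^2/(2N)$. So there are more than $r$ with probability at most $\nu/(2N)\le\delta$. In that event, the rule returns the original data. ∎

**Separating identifying representations.** Fix $K$, and let $P=\frac1S\sum_sP_s$. From now on, $\mathbb E$ without a subscript refers to $X\sim P$ and $Z\sim K_X$. Let $Z^\circ$ be independent of $X$ and have the law $PK$ of $Z$.

We look for a detector $p:\mathcal X\times\mathcal Z\to[0,1]$, where $p(x,z)$ is the probability of declaring that $z$ identifies $x$. The undetected part $(1-p)K_x$ will be modeled by the density $b=Mp$ with respect to a probability measure $R$ on $\mathcal Z$. Given $(R,p)$, define
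$$\bar b(x)=\int b(x,z)\,dR(z),\qquad\kappa(x)=\int(1-p(x,z))\,dK_x(z),$$
$$e_\psi(z)=\mathbb E[\psi(X)b(X,z)],\qquad\|\psi\|_b=\int|e_\psi|\,dR,$$
$$L(\psi,c)=\mathbb E\big[\psi(X)c(Z)(1-p(X,Z))\big].$$
Thus $\|\psi\|_b$ is the best correlation with $\psi$ available in the model, and $L(\psi,c)$ is the correlation that $c$ achieves on the undetected part of $K$.

**Definition 5.2.** The pair $(R,p)$, together with classifiers $(c_\psi)_{\psi\in\Psi}$, is a *decomposition* of $K$ if:

- **(D1)** $\mathbb E\bar b\le1$ and $\mathbb E|\bar b-\kappa|\le\delta$;
- **(D2)** $L(\psi,g)\le\|\psi\|_b+\delta$ for all $\psi\in\Psi$ and $g\in\mathcal G$;
- **(D3)** $\|\psi\|_b\le L(\psi,c_\psi)+3\delta$ for all $\psi\in\Psi$;
- **(D4)** $\mathbb E\,p(X,Z^\circ)\le\delta/N$.

A *memorizer* for the decomposition is a classifier
$$c(z)=\operatorname{sgn}\Big(c_\psi(z)+2\sum_{j=1}^{SN}a_j\mathbf 1\{p(x_j,z)\ge\xi_j\}\Big),\tag{3}$$
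with $\psi\in\Psi$, $x_j\in\mathcal X$, $a_j\in\{\pm1\}$ and $\xi_j\in(0,1)$.

By (D2), the model loses nothing that consumers could use. By (D3), whatever an arbitrary classifier can extract from the model, some $c_\psi$ could already extract from $K$. The next lemma achieves both with small networks $c_\psi$.

**Lemma 5.3 (Decomposing an encoder).** *Every encoder has a decomposition whose memorizers all lie in $\mathcal G[W]$.*

*Proof.* Take $R=PK$. For bounded measurable $f:\mathcal X\times\mathcal Z\to\mathbb R$, put $p=1/(1+e^{-f})$ and
$$\Phi(f)=\mathbb E\ln\big(1+e^{-f(X,Z)}\big)+M\,\mathbb E\ln\big(1+e^{f(X,Z^\circ)}\big)\ge0.$$
The derivative of $\Phi$ in the direction $\psi(x)c(z)$ is
$$D(\psi,c)=\int c\,e_\psi\,dR-L(\psi,c).$$

Call $f$ *balanced* if $D(1,1)=0$. Since $\Phi(f+a)\to\infty$ as $|a|\to\infty$, adding the minimizing constant balances $f$ without increasing $\Phi$. A balanced $f$ satisfies
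$$M\,\mathbb E\,p(X,Z^\circ)=\mathbb E\bar b=\mathbb E\kappa\le1.\tag{4}$$

Let $f$ be balanced, let $0\le\eta\le\frac12$, and let $p_\eta$ correspond to $f+\eta\psi c$. Since $p_\eta\le e^\eta p$, the second derivative of $\Phi(f+\eta\psi c)$ in $\eta$ is at most
$$\tfrac14+M\,\mathbb E\,p_\eta(X,Z^\circ)\le\tfrac14+e^{1/2}<2.$$
Hence
$$\Phi(f+\eta\psi c)\le\Phi(f)+\eta D(\psi,c)+\eta^2.\tag{5}$$

Start from the balanced function $f=-\ln M$, for which $\Phi\le1+\ln(1+M)$. After $j$ steps we will have
$$f(x,z)=a+\frac\delta2\sum_{l\le j}\psi_l(x)c_l(z).$$
Let $\mathcal C_j$ consist of $\mathcal G$ and all threshold networks on the inputs $c_1,\dots,c_j$ with one hidden layer of $m$ gates. It includes the constant classifiers. If $D(\psi,c)<-\delta$ for some $\psi\in\Psi$ and $c\in\mathcal C_j$, add $\frac\delta2\psi c$ to $f$ and rebalance.

By (5), each step lowers $\Phi$ by at least $\delta^2/4$, so the process stops at some $j\le t$. As $\Psi=-\Psi$, we then have
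$$|D(\psi,c)|\le\delta\qquad\text{for all }\psi\in\Psi,\ c\in\mathcal C_j.\tag{6}$$
Equation (4) gives (D4) and the first part of (D1). Taking $c=1$ and $\psi=\operatorname{sgn}(\bar b-\kappa)$ in (6) gives the second part. Taking $c=g$ gives (D2).

For (D3), fix $\psi$. Draw independent $X_1,\dots,X_m\sim P$ and uniform $\xi_1,\dots,\xi_m\in(0,1)$, and set
$$\hat e(z)=\frac Mm\sum_{i=1}^m\psi(X_i)\mathbf 1\{p(X_i,z)\ge\xi_i\}.$$
This is unbiased for $e_\psi(z)$. By (4), its variance integrated against $R$ is at most $M/m\le\delta^2$. Fix a realization with $\int|\hat e-e_\psi|\,dR\le\delta$, and let $c_\psi=\operatorname{sgn}\hat e$.

For fixed $x$, the function $f(x,\cdot)$ is affine in $c_1,\dots,c_j$. So each indicator in $\hat e$ is a single threshold gate, and $c_\psi\in\mathcal C_j$. We have $\int c_\psi e_\psi\,dR\ge\|\psi\|_b-2\delta$, and (6) gives (D3).

Finally, each of $c_1,\dots,c_j,c_\psi$ reuses earlier outputs and adds at most $m(t+1)$ wires. The rest of (3) adds at most $SN(t+1)+1$. The total is at most $W$. ∎

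For $\alpha\in A$, define two members of $\Psi$:
$$\psi_\alpha=\frac1S\sum_s\alpha_s\frac{dP_s}{dP},\qquad\omega_\alpha=\frac1S\sum_s|\alpha_s|\frac{dP_s}{dP}.$$

**Lemma 5.4 (Charging for identification).** *If all memorizers of a decomposition lie in $\mathcal C$, then for every $\alpha\in A$,*
$$S\big(L(\psi_\alpha,c_{\psi_\alpha})+\mathbb E[\omega_\alpha(1-\kappa)]\big)\le J(K)+2S^2\delta.$$

*Proof.* Draw a population and form (3) with $\psi=\psi_\alpha$. Use one indicator per member, with an independent uniform threshold and with sign $\operatorname{sgn}\alpha_s$ for a member of group $s$.

Fix a member $X$ of group $s$, and let $Z\sim K_X$. The other members are independent of $Z$, whose law satisfies $P_sK\le S\cdot PK$. By a union bound and (D4), the probability that another member's indicator equals one at $Z$ is at most
$$SN\cdot S\,\mathbb E\,p(X,Z^\circ)\le S^2\delta.$$

Outside this event, $c(Z)=\operatorname{sgn}\alpha_s$ if the member's own indicator is one, and $c(Z)=c_{\psi_\alpha}(Z)$ otherwise. Given $(X,Z)$, that indicator is one with probability $p(X,Z)$. The mean of $\alpha_sc(Z)$ is therefore at least
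$$|\alpha_s|\,\mathbb E_s[p]+\alpha_s\,\mathbb E_s[(1-p)c_{\psi_\alpha}]-2|\alpha_s|S^2\delta.$$
Average over the members of each group and sum over $s$. Since $c\in\mathcal C$, the resulting mean is at most $J(K)$. Rewriting the expectations under $P$ gives the claim. ∎

**Lemma 5.5 (Sampling the cells).** *Given a decomposition, draw $z_1,\dots,z_k$ independently from $R$ and set*
$$F_i(x)=\frac{b(x,z_i)}{\max\{k,\sum_lb(x,z_l)\}}.\tag{7}$$
*With probability at least $1-5\delta$,*
$$\mathbb E|\lambda-(1-\kappa)|\le2\delta,\qquad\sup_{\psi\in\Psi}\Big|\sum_i|\mathbb E[\psi F_i]|-\|\psi\|_b\Big|\le3\delta.\tag{8}$$

*Proof.* Put $\hat b(x)=\frac1k\sum_ib(x,z_i)$, and define
$$\theta=\mathbb E|\hat b-\bar b|,\qquad\Gamma=\sup_\psi\Big|\frac1k\sum_i|e_\psi(z_i)|-\|\psi\|_b\Big|.$$
Since $b\le M$ and $\mathbb E\bar b\le1$, we have $\iint b^2\,dP\,dR\le M$. By Cauchy–Schwarz, the mean of $\theta$ over the $z_i$ is at most $\sqrt{M/k}$.

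Let $\sigma_i$ be independent uniform signs. By symmetrization and contraction, the mean of $\Gamma$ is at most four times the mean of
$$\sup_\psi\Big|\frac1k\sum_i\sigma_ie_\psi(z_i)\Big|=\int\Big|\frac1k\sum_i\sigma_ib(x,z_i)\Big|\,dP(x).$$
The latter mean is again at most $\sqrt{M/k}\le\delta^2$. By Markov's inequality, $\theta+\Gamma\le\delta$ with probability at least $1-5\delta$.

On this event, (D1) gives $\mathbb E|\hat b-\kappa|\le2\delta$. As $\lambda=(1-\hat b)_+$ and $\kappa\le1$, the first claim follows. Also,
$$\sum_i\mathbb E\big|F_i(X)-b(X,z_i)/k\big|=\mathbb E(\hat b-1)_+\le2\delta.$$
Together with $\Gamma\le\delta$, this gives the second claim. ∎

**Applying the lemmas.** Take $\mathcal C=\mathcal G[W]$. By Lemma 5.1, $J(K)\le T+3\delta$ with probability at least $1-\epsilon-\gamma$. On this event, take the decomposition from Lemma 5.3 and an encoder $F$ satisfying (8).

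For fairness, fix $\alpha\in A$. Using (8), (D3) and Lemma 5.4, its term in (1) is
$$\begin{aligned}
S\Big(\sum_i|\mathbb E[\psi_\alpha F_i]|+\mathbb E[\omega_\alpha\lambda]\Big)
&\le S\big(L(\psi_\alpha,c_{\psi_\alpha})+\mathbb E[\omega_\alpha(1-\kappa)]+8\delta\big)\\
&\le J(K)+(2S^2+8S)\delta.
\end{aligned}$$
Since $S\ge2$, it follows that
$$U(F)\le T+(2S^2+8S+3)\delta\le T+\gamma-2\delta.\tag{9}$$

For accuracy, fix a task $\psi_0$. The input marginal $\mu_X$ of $\mu$ satisfies $\mu_X\le SP$, so $\psi=\frac1S\psi_0\,d\mu_X/dP$ lies in $\Psi$. For every $g\in\mathcal G$, (D2) and (8) give
$$\begin{aligned}
\mathbb E_\mu[\psi_0(X)g(Z)]
&\le S\big(L(\psi,g)+\mathbb E[|\psi|(1-\kappa)]\big)\\
&\le S\Big(\sum_i|\mathbb E[\psi F_i]|+\mathbb E[|\psi|\lambda]+6\delta\Big)\\
&\le\mathrm{Adv}(F,\psi_0)+\gamma.
\end{aligned}$$
This proves Theorem 4.3. ∎

The construction of $F$ uses only $K$, $\mathcal G$ and the pooled input law $P$. It does not depend on the task or the metric, and $F$ reads the group only if the input already contains it.

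## 6 Sampled Prototypes as Restricted Encoders

We now prove Theorem 4.4. Here $\mathcal G$ and $\mathcal C$ contain all classifiers, and a decomposition can be written down from a sample.

**The encoder.** After obtaining $(K,T)$, draw fresh inputs $x'_1,\dots,x'_M\sim P$ by choosing a uniform group for each. Set
$$R=\frac1M\sum_jK_{x'_j},\qquad p(x,\cdot)=\frac{dK_x}{d(K_x+MR)}.$$

To fix a version of this density, take refining finite partitions that generate the Borel sets of $\mathcal Z$. Let $p(x,z)$ be the lower limit of $K_x(E)/(K_x+MR)(E)$ along the parts $E$ containing $z$, with $0/0=0$. This is jointly measurable, and it is a version of the density by martingale convergence. We have
$$(1-p)\,dK_x=p(1-p)\,d(K_x+MR)=b\,dR.$$
So $\bar b=\kappa$ and $L(\psi,c)=\int c\,e_\psi\,dR$. Conditions (D1)–(D3) hold with $c_\psi=\operatorname{sgn}e_\psi$.

For (D4), fix $z$ and let each of $X,x'_1,\dots,x'_M$ in turn play the role of $x$, with the others as the reference inputs. The resulting values of $p$ sum to at most one. By exchangeability, each has mean at most $1/(M+1)$. Integrate over $z\sim PK$ and apply Markov's inequality. With probability at least $1-\delta$,
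$$\mathbb E\,p(X,Z^\circ)\le\frac1{\delta M}\le\frac\delta N.$$

Now sample prototypes $z_1,\dots,z_k\sim R$ and output (7). The final argument of Section 5 gives (9) and the accuracy guarantee, except with probability $\epsilon+(S+7)\delta$.

**The certificate.** Take $n'=\lceil(k+1)\ln(e/\epsilon)/\delta^4\rceil$ fresh records per group. Let $\hat U$ be (1) with each $\mathbb E_s$ replaced by its sample average, and output
$$T'=\hat U+\sqrt{2S\ln(1/\epsilon)/n'}.$$
Expression (1) is convex in the group laws, so the mean of $\hat U$ is at least $U(F)$. One record changes $\hat U$ by at most $2/n'$. McDiarmid's inequality gives $U(F)\le T'$ with probability at least $1-\epsilon$, for every fixed $F$. The procedure is therefore model-free.

For each group, the empirical mean of $(F_1,\dots,F_k,\lambda)$ has expected $\ell_1$ error at most $\sqrt{(k+1)/n'}\le\delta^2$. Thus $\hat U\le U(F)+\delta$ except with probability $S\delta$. The margin added in $T'$ is at most $\delta$, so (9) gives $T'\le T+\gamma$. The total failure probability is at most $\epsilon+(2S+7)\delta\le\epsilon+\gamma$. ∎

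## 7 Tightness

We prove Theorem 4.5. Parameters in this section are independent of those in Section 5. Let
$$h=\lfloor n/3\rfloor,\qquad w=\Big\lfloor\frac{h^2}{C(r+1)}\Big\rfloor,$$
where $C$ is a large constant. We choose $c_0$ small after $C$, so that $w\ge h$ and $w\ge4c_0\nu$ for large $n$.

Both methods test the first $h$ records of each group. They output $T=1$ if a group has too few records or a test fails. In both examples, the groups are equally likely and both input laws are uniform. There are then enough records with probability $1-o(1)$.

**Lemma 7.1 (Counting repeats).** *Let $Y$ be $h$ minus the number of distinct values among $h\ge2$ independent draws from a discrete law $Q$. Then*
$$\mathbb EY=\sum_x\chi(Q(x)),\qquad\operatorname{Var}Y\le2\,\mathbb EY,$$
*where $\chi(u)=hu-1+(1-u)^h$. Moreover, $\chi(0)=\chi'(0)=0$, $0\le\chi''\le h^2$ on $[0,1]$, and $\chi''\ge h^2/6$ on $[0,1/h]$.*

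*Proof.* The formula for the mean follows by linearity. The bounds on $\chi$ follow from $\chi''(u)=h(h-1)(1-u)^{h-2}$. Deleting a draw lowers the repeat count by one if its value occurs elsewhere, and otherwise leaves it unchanged. At most $2Y$ draws are of the first kind, so the Efron–Stein inequality gives the variance bound. ∎

Overwriting $r$ records changes $Y$ by at most $r$.

**The number of cells.** Let $K$ be the identity on $\{1,\dots,w\}$, and put $H=h^2/w\ge C(r+1)$. Under the uniform law, $Y$ has mean $y_0=w\chi(1/w)\le H/2$.

Suppose $Q$ is farther than $\tau/2$ from uniform in total variation. Subtracting the tangent of $\chi$ at $1/w$ and applying Cauchy–Schwarz gives
$$\mathbb EY-y_0\ge\frac{h^2}{12}\sum_x\Big(\frac1w-Q(x)\Big)_+^2\ge\frac{H\tau^2}{48}.$$
The method outputs $T=\tau$ if $Y\le y_0+H\tau^2/96$ in both groups.

If some classifier has DP distance above $\tau$, one group is farther than $\tau/2$ from uniform. By Chebyshev's inequality, that group passes with probability $O(1/(C\tau^4))$. So the method is valid for large $C$.

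On uniform data, $Y\le y_0+H\tau^2/192$ except with probability $O(1/(C\tau^4))$. Since $r\le H/C\le H\tau^2/192$ for large $C$, the tests then still pass after duplication.

Suppose $F$ $\frac18$-matches $(K,\tau)$. Then $\mathbb E_\mu\lambda\le\frac38$, and every $\pm1$-valued task has $\mathrm{Adv}(F,\psi)\ge\frac78$. Averaging over uniformly random such tasks gives
$$\frac12\le\mathbb E_\psi\sum_i|\mathbb E_\mu[\psi F_i]|\le\sum_i\sqrt{\frac{\mathbb E_\mu F_i}{w}}\le\sqrt{\frac kw}.$$
Hence $k\ge w/4\ge c_0\nu$, which proves (a). ∎

**The size of the networks.** We use a noisy random code on which every small network behaves like a low-degree polynomial, except at a few inputs.

Let $\rho=8\gamma\le\frac12$ satisfy $8B\rho^2\log_2(16/\rho^4)<\frac12$, and set
$$\beta=\frac\gamma6,\quad m=n^{2B},\quad d=\lceil32\rho^{-2}\ln m\rceil,\quad\ell=\lceil4\rho^2\log_2m+\log_2(1/\beta)\rceil.$$
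Draw independent uniform codewords $u_1,\dots,u_m\in\{\pm1\}^d$. On input $x\in\{1,\dots,m\}$, the encoder flips each coordinate of $u_x$ independently with probability $(1-\rho)/2$. The mean output of a classifier $c$ is then $\mathsf N_\rho c(u_x)$, where $\mathsf N_\rho$ is the noise operator. We establish two properties of the code.

*Every small network has few exceptional inputs.* Let $c^{>\ell}$ be the part of $c$ of degree above $\ell$, and let $q=1+1/(4\rho^2)$. Hypercontractivity gives
$$\|\mathsf N_\rho c^{>\ell}\|_q\le\|\mathsf N_{1/2}c^{>\ell}\|_2\le2^{-\ell}.$$
Call $x$ *exceptional for $c$* if $|\mathsf N_\rho c^{>\ell}(u_x)|>\beta$. These events are independent across $x$, and each has probability at most $(2^{-\ell}/\beta)^q\le1/m$. So a fixed $c$ has at least $w$ exceptional inputs with probability at most $1/w!\le e^{-w}$, for large $n$.

We count networks as in Baum and Haussler (1989). There are $(d+W)^{O(W)}$ wirings. Given the earlier gates, a gate with $j$ inputs computes at most $(2^d+1)^{j+1}$ functions on the cube, by Sauer's lemma. For $W=c_0\nu/\log n$ and small $c_0$, this gives
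$$\ln|\mathcal G[W]|=O(W(d+\log W))\le w/2.$$
With probability $1-o(1)$, every $c\in\mathcal G[W]$ therefore has fewer than $w$ exceptional inputs.

*No small set of cells predicts the coordinates.* Let $k=n^B$ and fix $v_1,\dots,v_k\in\{\pm1\}^d$. The variables $\max_i(\langle u_x,v_i\rangle/d)_+$ are independent across $x$ and lie in $[0,1]$. Their mean is at most $\sqrt{2\ln(k+1)/d}\le\rho/4$. By Hoeffding's inequality, their average exceeds $\rho/2$ with probability at most $e^{-m\rho^2/8}$. Since $dk=o(m)$, a union bound shows that with probability $1-o(1)$ the average is at most $\rho/2$ for all $2^{dk}$ choices.

Fix a code with both properties. Let $\mathcal P$ consist of the polynomials of degree at most $\ell$ in $u_x$, clipped to $[-1,1]$. For large $n$, its pseudo-dimension is at most
$$(ed/\ell)^\ell\le(16/\rho^4)^\ell\le\sqrt n.$$
So, on every distribution, the empirical means of all $\varphi\in\mathcal P$ in both groups are accurate within $\beta$ with probability $1-o(1)$.

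The method outputs $T=\gamma$ if $Y\le r$ in both groups and the two empirical means of every $\varphi\in\mathcal P$ differ by at most $4\beta$.

*The method is valid.* Suppose a group puts mass above $\beta$ on some $w$ inputs. By Lemma 7.1 and convexity,
$$\mathbb EY\ge w\chi(\beta/w)\ge\frac{C\beta^2(r+1)}{12}.$$
For large $C$, Chebyshev's inequality shows that this group passes with probability at most $\epsilon$.

Otherwise, fix $c\in\mathcal G[W]$, and let $\varphi$ be the clipped low-degree part of $\mathsf N_\rho c$. It is within $\beta$ of $\mathsf N_\rho c$ outside the exceptional inputs, which have mass at most $\beta$ in each group. Hence $|\mathbb E_sc-\mathbb E_s\varphi|\le3\beta$. If the empirical means are accurate and the test passes, then
$$\Delta(c)\le\tfrac12(4\beta+2\beta+6\beta)=\gamma.$$

*The method succeeds on uniform data.* As $m\ge n^4$, there are no repeats before duplication with probability $1-o(1)$, and then $Y\le r$ afterwards. Also with probability $1-o(1)$, the empirical means differ by at most $2\beta+2r/h\le4\beta$, for small $c_0$.

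Finally, $K$ has advantage $\rho$ on each coordinate of $u_x$. If $F$ had at most $n^B$ cells and $\gamma$-matched $(K,\gamma)$, then (2) would give $\rho-\gamma\le2\gamma+\rho/2$. This contradicts $\rho=8\gamma$ and proves (b). ∎

## 8 Limitations and Future Work

Our bounds are tight in $n$ and $r$, up to logarithms for the network size. The dependence on the slack is not optimized: the proof uses $O(\nu\gamma^{-9})$ cells for fixed $S$. The cells are randomized prototypes, so we do not show that FARE's decision trees are optimal.

For certificates that cover only bounded networks, the matching encoder is built from the true input law. We give a finite-sample construction only in the model-free case, and make no claim about running time. We also treat only binary tasks.

The theorem leaves two ways to certify richer representations: make assumptions on the data, or limit consumers to a class that excludes networks of the size identified here. Finding the weakest useful data assumptions is a natural next question.

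## 9 Conclusion

We proved that restricted encoders, extended by randomization and pass-through, match the output of any FRL method whose distribution-free certificate covers sufficiently large networks. The quantity $n^2/(r+1)$ determines both the number of cells needed and the network size at which this happens. Above that size, limiting a certificate to networks permits no accuracy-fairness tradeoff that a restricted encoder cannot attain against all classifiers.

## References

- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
- Balunović, M., Ruoss, A., and Vechev, M. Fair normalizing flows. *ICLR*, 2022.
- Barber, R. F. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.
- Baum, E. and Haussler, D. What size net gives valid generalization? *Neural Computation*, 1989.
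- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities.* Oxford University Press, 2013.
- Bun, M., Desai, R., and Ferreira Pinto Jr., R. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- Cuff, P. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 2013.
- Dwork, C., Kim, M., Reingold, O., Rothblum, G., and Yona, G. Outcome indistinguishability. *STOC*, 2021.
- Dwork, C. and Tankala, P. Supersimulators. arXiv:2509.17994, 2025.
- Gitiaux, X. and Rangwala, H. Learning smooth and fair representations. *AISTATS*, 2021.
- Gollakota, A., Klivans, A., and Kothari, P. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.
- Gutmann, M. and Hyvärinen, A. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. *AISTATS*, 2010.
- Hore, R. and Barber, R. F. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862, 2026.
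- Hu, L., Jayant, A., Li, P., Okoroafor, P., and Shetty, A. Communication complexity of universal features. arXiv:2610.27402, 2026.
- Jovanović, N., Balunović, M., Dimitrov, D. I., and Vechev, M. FARE: Provably fair representation learning with practical certificates. *ICML*, 2023.
- Lechner, T., Ben-David, S., Agarwal, S., and Ananthakrishnan, N. Impossibility results for fair representations. arXiv:2107.03483, 2021.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces.* Springer, 1991.
- Luo, Y., Hoag, A., Wang, X., Thomas, P. S., and Grabowicz, P. A. Fair representation learning with controllable high confidence guarantees via adversarial inference. *NeurIPS*, 2025.
- Madras, D., Creager, E., Pitassi, T., and Zemel, R. Learning adversarially fair and transferable representations. *ICML*, 2018.
- Marcussen, C., Putterman, A., and Vadhan, S. Characterizing the distinguishability of product distributions through multicalibration. *CCC*, 2025.
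- O'Donnell, R. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- Reingold, O., Trevisan, L., Tulsiani, M., and Vadhan, S. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- Zemel, R., Wu, Y., Swersky, K., Pitassi, T., and Dwork, C. Learning fair representations. *ICML*, 2013.
- Zhao, S., Kim, M., Sahoo, R., Ma, T., and Ermon, S. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*, 2021.

## A Mathematical Details

We use the following standard results.

*Variance and concentration (Boucheron et al., 2013).* Let $Y$ be a function of independent variables, and let $Y_j$ be any function of all but the $j$-th. The Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$. If changing the $j$-th variable changes $Y$ by at most $a_j$, then $\operatorname{Var}Y\le\frac14\sum_ja_j^2$. Under the same condition, McDiarmid's inequality bounds the probability of each one-sided deviation of size $u$ by $\exp(-2u^2/\sum_ja_j^2)$. Hoeffding's inequality is the special case of sums.

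*Maximal inequality (Boucheron et al., 2013).* If $y$ is uniform on $\{\pm1\}^d$ and $v_0,\dots,v_k\in[-1,1]^d$, then $\mathbb E\max_i\langle y,v_i\rangle\le\sqrt{2d\ln(k+1)}$. We apply it with $v_0=0$.

*Symmetrization and contraction (Ledoux and Talagrand, 1991).* For independent $z_i\sim R$, independent uniform signs $\sigma_i$, and a uniformly bounded class $\mathcal E$,
$$\mathbb E\sup_{e\in\mathcal E}\Big|\frac1k\sum_i|e(z_i)|-\int|e|\,dR\Big|\le4\,\mathbb E\sup_{e\in\mathcal E}\Big|\frac1k\sum_i\sigma_ie(z_i)\Big|.$$

*Hypercontractivity (O'Donnell, 2014).* The operator $\mathsf N_\theta$ multiplies the degree-$j$ part of a function on $\{\pm1\}^d$ by $\theta^j$. Under the uniform law, $\|\mathsf N_\theta f\|_q\le\|f\|_2$ for $q\ge2$ and $0\le\theta\le(q-1)^{-1/2}$.

*Counting and uniform convergence (Anthony and Bartlett, 1999).* Affine threshold functions in $\mathbb R^j$ induce at most $(a+1)^{j+1}$ labelings of $a$ points. A $D$-dimensional function space, clipped to $[-1,1]$, has pseudo-dimension at most $D$. For fixed $\beta>0$, all its empirical means from $h$ samples are within $\beta$ of their expectations, except with probability $\exp(O_\beta(D)-\Omega_\beta(h))$, uniformly over distributions.
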